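# On the complexity of manipulating every balanced core-selecting exchange rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents own several indivisible goods, compare bundles lexicographically, and trade without money. Top Trading Cycles (TTC) is manipulable in this setting, but deciding whether a given agent can gain by lying is NP-hard, and W[P]-hard when the parameter is the endowment size. We show that this hardness follows from two axioms. It holds for *every* rule, computable or not, that selects from the strict core and is balanced (each agent leaves with as many goods as she brought). A single reduction, which asks about two agents in one economy, serves all of these rules at once.

For those rules that run in polynomial time we obtain an exact classification. Up to parameterized equivalence, their manipulation problems are precisely the W[P]-hard problems in para-NP, and TTC lies at the bottom of this range. Core-selection cannot be weakened to Pareto-efficiency and individual rationality. Without balancedness, no rule-independent reduction of our kind exists unless P = NP.

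## 1 Introduction

When agents exchange indivisible goods and some of them own more than one, no rule is Pareto-efficient, individually rational and strategy-proof [15, 16]. One response is to keep the first two properties and ask that profitable lies be hard to find. Fujita et al. [6] showed that, under lexicographic preferences, TTC selects from the core and is NP-hard to manipulate. Phan and Purcell took the size of the endowments as a parameter and proved W[1]-hardness [8], and later W[P]-completeness [9].

These results have been offered as reasons to use TTC. To weigh them, a designer needs to know how the alternatives compare. Does TTC resist manipulation because of the way it works, or would any rule with similar guarantees do as well?

We answer this for rules that share two properties of TTC: they are balanced, and they select from the strict core. **Every such rule is NP-hard and W[P]-hard to manipulate** (Theorem 5 and Corollary 11). Given a circuit, we build one economy with two distinguished agents. If the circuit has a small satisfying set, then under every such rule one of the two agents can gain by lying. Otherwise neither can, under any such rule. The rule may choose from the core in an arbitrary way at each profile.

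This lower bound is all that the axioms imply. The manipulation problems of polynomial-time balanced core-selecting rules realise exactly the complexities from W[P] to para-NP (Theorem 13). Thus, in terms of parameterized reductions, no rule of this class is easier to manipulate than TTC. Some remain NP-hard to manipulate when nobody owns more than two goods, a case in which TTC can be manipulated in polynomial time. Worst-case hardness therefore gives no reason to choose TTC over the other rules in its class.

Both axioms are needed for the main theorem unless P = NP (Propositions 14 and 15).

### Related Literature

TTC and the housing market go back to Shapley and Scarf [14]. With one good per agent, the TTC allocation is the only one in the strict core [12]. With several goods there can be others, and hence other core-selecting rules. Coreno and Feng [4] characterize TTC in this setting using balancedness, and discuss markets, such as shift and tuition exchanges, in which balancedness is required.

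Complexity was proposed as an obstacle to manipulation by Bartholdi, Tovey and Trick [2]. In voting, hardness is known for whole families of explicitly defined rules, such as scoring rules facing weighted coalitions [7]. In two-sided matching, Pini et al. [10] showed that *some* stable procedure is NP-hard to manipulate. The closest results to ours are those of [6, 8, 9], all of which analyse TTC itself. Simulating a circuit by TTC is the approach of [9]. The use of two agents, each able to overturn the outcome that the other prefers, comes from impossibility proofs such as [11, 15]. We know of no earlier result that derives hardness of manipulation in exchange from axioms alone.

## 2 Preliminaries

An *economy* $\mathcal E=(N,\mathcal O,\omega,R)$ has agents $N=\{1,\dots,n\}$, a numbered set $\mathcal O$ of $m$ goods, and a partition of $\mathcal O$ into nonempty *endowments* $\omega_i$. Each agent has a strict ranking of $\mathcal O$, which determines her *lexicographic* preference $R_i$ over bundles. For $A\ne B$, she prefers $A$ to $B$, written $A\,P_i\,B$, if her best good in $A\triangle B$ lies in $A$.

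An *allocation* $z=(z_i)_{i\in N}$ partitions the goods among the agents. A *rule* $\phi$ chooses an allocation for every economy. A ranking $R_i'$ is a *beneficial misreport* if $\phi_i(R_i',R_{-i})\,P_i\,\phi_i(R)$.

**Properties of rules.** An allocation $z$ is *balanced* if $|z_i|=|\omega_i|$ for all $i$. A coalition $S$ *blocks* $z$ if it can divide its own endowments into bundles $(z'_i)_{i\in S}$ so that no member is worse off than in $z$ and some member is better off. The *core*, by which we always mean the strict core, consists of the unblocked allocations. An allocation is *individually rational* if no single agent blocks it, and *Pareto-efficient* if $N$ does not block it. A rule has one of these properties if all its outcomes do. It is *core-selecting* if all its outcomes lie in the core for the reported preferences.

**Top Trading Cycles.** Each remaining good points to its owner's favourite remaining good. We choose a cycle, give the owner of each good on it the good to which it points, remove the cycle, and repeat. The outcome is balanced, and it is well known not to depend on the order in which cycles are chosen. The following observation is essentially from [8].

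**Observation 1.** *If the first goods that agent $i$ receives in a run of TTC are $g_1,\dots,g_t$, in this order, then she receives them under every ranking that begins $g_1,\dots,g_t$.*

Indeed, the same cycles can be removed in the same order until she has $g_t$.

The first part of the next lemma is from [6]. The second is used only in Section 4.

**Lemma 2.** *TTC is core-selecting. Its outcome remains in the core if, just after some cycle is removed, one agent on that cycle hands all her remaining goods to another agent on it.*

*Proof.* Let $z$ be the outcome, and let $z'$ be a division of the endowments of $S$ that makes no member worse off. We show by induction that the agents on each removed cycle are either all outside $S$, or all in $S$ and given their goods from that cycle by $z'$ too. In particular, a hand-over moves no good into or out of $S$.

Suppose that $i\in S$ receives $g$ on the next cycle. Every good that she prefers to $g$ has been removed, so by induction $z_i$ and $z'_i$ agree on those goods. Hence $g\in z'_i$, and the owner of $g$ is in $S$. Going around the cycle completes the induction.

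Thus $z'_i\supseteq z_i$ for all $i\in S$, and these $z_i$ exhaust the endowments of $S$. No member is better off. ∎

**Example 3.** Agent 1 owns $a$ and $b$. Agent 2 owns $\alpha$ and has a ranking beginning $a,b,\alpha$. Agent 3 owns $\beta$ and has a ranking beginning $\alpha,a,\beta$. Let
$$z^\circ=(\{\alpha,\beta\},\{b\},\{a\}).$$
If agent 1 ranks $\alpha$ and $\beta$ first, then $z^\circ$ is in the core. A blocking coalition containing agent 1 must give her $\alpha$ and $\beta$, and hence $a$ to agent 3 and $b$ to agent 2, so nobody gains. One without agent 1 cannot contain agent 2, and so cannot contain agent 3.

Yet no report gives agent 1 the bundle $\{\alpha,\beta\}$ under TTC. The outcome would have to be $z^\circ$. But agent 2 points to $b$ only after $a$ is removed, and agent 3 points to $a$ only after $\alpha$ is removed, so each of $a,\alpha$ would be removed before the other. Arguments about trading times, on which the reduction of [8] rests, therefore do not extend to other core-selecting rules.

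**Computational complexity.** We study the following problem.

> **BENEFICIAL MISREPORT, BM($\phi$)**
> **INPUT:** An economy $\mathcal E$ and an agent $i$
> **PARAMETER:** The size $\kappa$ of the largest endowment
> **QUESTION:** Does $i$ have a beneficial misreport under $\phi$?

The agent is part of the input because an arbitrary rule, unlike TTC, may favour agents by name.

**Parameterized complexity.** We follow [5]. An *fpt-reduction* is a many-one reduction that runs in time $f(\kappa)|x|^{O(1)}$ on input $x$ and produces a parameter at most $f(\kappa)$, for a computable $f$. Problems that reduce to each other are *fpt-equivalent*. The class para-NP consists of the problems decidable nondeterministically within such a time bound. Its subclass W[P] allows only $f(\kappa)\log|x|$ nondeterministic bits, and contains every class W[$t$].

By Observation 1, a manipulator of TTC need only guess an ordered list of at most $\kappa$ goods. So BM(TTC) is in W[P].

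## 3 The Main Result

For a circuit $C$ and a set $X$ of its inputs, let $C(X)$ be the output when exactly the inputs in $X$ are true. We reduce from the following W[P]-complete problem [5].

> **MONOTONE WEIGHTED CIRCUIT SATISFIABILITY**
> **INPUT:** A monotone circuit $C$ with inputs $1,\dots,\ell$, and an integer $1\le k\le\ell$
> **PARAMETER:** $k$
> **QUESTION:** Is there a set $X$ with $|X|=k$ and $C(X)=1$?

By monotonicity, it is equivalent to ask for $|X|\le k$. DOMINATING SET is a special case with the same $k$, so the problem is also NP-hard.

An agent with one good is *small*, and we use the same name for the agent and its good. Its *list* consists of the goods that it ranks above its own, in order. The rest of its ranking is arbitrary. For a set $U$ of small agents, *TTC on $U$* means TTC with all other agents and goods deleted.

**Lemma 4.** *From $C$ one can construct in polynomial time a market $H$ of small agents, including distinct agents $v_1,\dots,v_\ell$ and $o$, with the following property. For every set $X$ of inputs, TTC on $H\setminus\{v_i:i\in X\}$ gives $o$ a good on its list if and only if $C(X)=1$.*

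*Proof.* Rewrite $C$ using NAND gates of arbitrary fan-in and no parallel wires. A gate is then true exactly when one of its predecessors is false. Number the nodes topologically, with the inputs first and the output gate last.

Create an agent $v_g$ for each node $g$, and agents $s_w,t_w$ for each wire $w$. Let $o$ be the agent of the output gate. If the wires leaving $g$ are $w_1,\dots,w_q$, in increasing order of their heads, put $\pi(w_1)=v_g$ and $\pi(w_j)=t_{w_{j-1}}$ for $j>1$. The lists are as follows.

- The agent $t_w$ lists $\pi(w),s_w$.
- If $w$ enters $g$, then $s_w$ lists $t_w,v_g$.
- The agent $v_g$ lists the $s_w$ for all wires $w$ entering $g$, followed by $t_{w_q}$ if $q>0$.

Let $F_g$ be the cycle $(v_g,t_{w_q},\dots,t_{w_1})$, which is a loop if $q=0$. We run TTC in one stage per node. We maintain that after stage $g$ the absent agents are exactly:

- the $v_h$ with $h\le g$;
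- the $s_w$ and $t_w$ for wires with head at most $g$;
- the $t_w$ for wires whose tail is a false node $h\le g$.

For a true input there is nothing to do. For a false input $g$, remove $F_g$.

Now let $g$ be a gate and let $w$ enter $g$. If the tail of $w$ is true, then $t_w$ is present and $\pi(w)$ is absent. So $t_w$ and $s_w$ point to each other, and we remove them. If the tail is false, then $t_w$ is absent and $s_w$ points to $v_g$.

If $g$ is true, some such $s_w$ remains. Then $v_g$ swaps with the first one on its list, and the others leave on loops. If $g$ is false, none remains, and we remove $F_g$. This maintains the invariant. At the last stage, $o$ receives a listed good exactly when the output is true. ∎

**Theorem 5.** *There is a polynomial-time map from instances $(C,k)$ to economies $\mathcal E$, in which agent 1 owns $2k+3$ goods and all other agents are small, such that the following hold for every balanced core-selecting rule.*

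1. *If $(C,k)$ is a yes-instance, then agent 1 or agent 2 has a beneficial misreport in $\mathcal E$.*
2. *If $(C,k)$ is a no-instance, then neither of them has one.*

Agent 1 will switch on $k$ inputs by trading $k$ of her goods. The difficulty is that a rule may route these trades through the circuit and corrupt its evaluation. We use $k+1$ copies of the circuit, connected so that each trade can corrupt at most one copy, and we arrange that agent 1 can gain only if every copy signals acceptance.

*Proof.* Put $r=k+1$. Agent 1 owns a good $p$ and the $2r$ *tokens* $e_1,\dots,e_k,f_0,\dots,f_r$. Her true ranking begins
$$\alpha,\ \beta_1,\dots,\beta_r,\ p,\ d_1,\dots,d_r .$$
Take disjoint copies $H^1,\dots,H^r$ of $H$, and add the other small agents shown in Table 1. Agent 2 is $\alpha$. Members of $H^j$ that do not appear in the table keep their lists.

| Agent | List |
|---|---|
| $\alpha$ | $p,\ \beta_1,\dots,\beta_r,\ f_0$ |
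| $\beta_j$ | $o^j,\ f_j$ |
| $d_j$ | all tokens, in any order |
| $x_i$ | $e_1,\dots,e_k,\ y_i^r$ |
| $y_i^j$ | $y_i^{j-1},\ v_i^j$ |
| $v_i^j$ | $y_i^j$, then its list in $H^j$ |
| $o^j$ | its list in $H^j$, then $\alpha$ |

*Table 1: The lists in $\mathcal E$, for $1\le i\le\ell$ and $1\le j\le r$. Here $y_i^0$ means $x_i$.*

Define
$$W=\{\alpha,\beta_1,\dots,\beta_r,p\},\qquad Z=\{\alpha,\beta_1,\dots,\beta_r,d_1,\dots,d_r\}.$$
Agent 1 truly prefers a bundle of size $2r+1$ to $Z$ if and only if it contains $W$.

In a balanced allocation $z$, write $z(u)$ for the good received by a small agent $u$. A *cycle* is a cyclic sequence of one or more distinct small agents. It is *executed* if every member receives the good of its successor. Call $z$ *stable* if every cycle that is not executed has a member $u$ who prefers $z(u)$ to the good of its successor.

Every balanced core allocation is stable, **whatever agent 1 reports**, since the members of an offending cycle would block. Cycles of length one show that, in a stable allocation, each small agent receives its own good or a listed good.

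Our first claim is the argument of Roth and Postlewaite [12].

**Claim 6.** *Let $z$ be stable and let $U$ be a set of small agents. Suppose that each $u\in U$ either has $z(u)\in U$, or prefers its good under TTC on $U$ to $z(u)$. Then $z$ agrees with TTC on $U$.*

*Proof.* Otherwise, take the first cycle removed by TTC that $z$ does not execute. Some member $u$ prefers $z(u)$ to its TTC good. Hence $z(u)\in U$, and $z(u)$ lies on an earlier cycle. That cycle is executed, so this good goes to one of its members and not to $u$, a contradiction. ∎

The *ring* of input $i$ is the cycle $(x_i,y_i^r,\dots,y_i^1)$. We say that $i$ is *selected* if $z(x_i)\in\{e_1,\dots,e_k\}$, so at most $k$ inputs are selected. A pair $(i,j)$ with $z(v_i^j)=y_i^j$ is a *swap* if also $z(y_i^j)=v_i^j$, and a *leak* otherwise.

**Claim 7.** *In a stable allocation the following hold.*

*(a) If $i$ is not selected, then its ring is executed.*

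*(b) If $(i,j)$ is not a swap, then $z(y_i^j)=y_i^{j-1}$.*

*(c) There are at most $k$ leaks.*

*Proof.* Only $x_i$ can do better than its successor on the ring, and only by receiving one of $e_1,\dots,e_k$. This gives (a). On the cycle $(y_i^j,v_i^j)$, only $y_i^j$ can do better than its successor, and only by receiving $y_i^{j-1}$. This gives (b).

Let $(i,j)$ be a leak. The ring of $i$ is not executed, so $i$ is selected. By (b), $y_i^j$ receives $y_i^{j-1}$. If $j>1$, it follows that $(i,j-1)$ is neither a leak nor a swap, and (b) applies to it in turn. Continuing downwards, no $(i,j')$ with $j'<j$ is a leak. So each selected input has at most one leak. ∎

**Claim 8.** *If $z$ is stable and $W\subseteq z_1$, then one can read off from $z$ a set $X$ with $|X|\le k$ and $C(X)=1$.*

*Proof.* By Claim 7(c), there is a $j$ for which no $(i,j)$ is a leak. Let $X$ be the set of $i$ for which $(i,j)$ is a swap. These inputs are selected by Claim 7(a), so $|X|\le k$.

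Put $U=H^j\setminus\{v_i^j:i\in X\}$. No member of $U$ receives a good $y_i^j$, by the choice of $j$ and $X$. None receives a good $v_i^j$ with $i\in X$, since that good goes to $y_i^j$. None receives $\alpha$, since agent 1 has it. Thus every member of $U$ receives a good in $U$, and $z$ agrees with TTC on $U$ by Claim 6.

Since $W\subseteq z_1$, we have $z(\alpha)=f_0$. So the cycle $(\alpha,\beta_j,o^j)$ is not executed. Agent $\alpha$ prefers $\beta_j$ to $f_0$, and $o^j$ is the first choice of $\beta_j$. By stability, $o^j$ must prefer $z(o^j)$ to $\alpha$. It therefore receives a good from its list in $H^j$, and Lemma 4 gives $C(X)=1$. ∎

Next we determine what the core allows when everyone is truthful.

**Claim 9.** *Let $z$ be a balanced core allocation of $\mathcal E$. Then either $W\subseteq z_1$, or $z_1=Z$ and $z(\alpha)=p$.*

*Proof.* For $g\in z_1\setminus\omega_1$, the *chain* of $g$ is the sequence $g,z(g),z(z(g)),\dots$, stopped at the first good of $\omega_1$. Each good has one recipient, so chains are finite and pairwise disjoint. Agent 1 and the small agents on any collection of chains can carry out the trades of those chains by themselves. No small agent lists $d_j$, so $d_j$ can occur only at the start of a chain.

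We have $\alpha\in z_1$, since otherwise agents 1 and 2 block by exchanging $p$ and $\alpha$.

Suppose that $j$ is least with $\beta_j\notin z_1$. Then $\beta_j$ goes to $\alpha$ or stays with its owner. In the first case agent 1 holds $p$, because only $\alpha$ lists it, and exchanging $p$ and $\beta_j$ is a Pareto improvement. In the second case, consider the chains of $\alpha,\beta_1,\dots,\beta_{j-1}$. They contain neither $\beta_j$ nor any of $d_1,\dots,d_r$, so none ends at $f_j$. Agent 1 can retain these chains and trade $f_j$ for $\beta_j$, which gives a blocking coalition. Hence $z_1$ contains every $\beta_j$.

If $p\in z_1$, we are done. Otherwise $z(\alpha)=p$. Suppose that $j$ is least with $d_j\notin z_1$, so that $d_j$ keeps its own good. There are at most $2r$ chains starting at $\alpha,\beta_1,\dots,\beta_r,d_1,\dots,d_{j-1}$, and one of them ends at $p$. Some token is therefore on none of them. Agent 1 can retain these chains and trade that token for $d_j$, which again gives a blocking coalition. So $Z\subseteq z_1$, and equality holds by balancedness. ∎

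Finally, a satisfying set lets agent 1 force the outcome.

**Claim 10.** *Suppose that $|X|=k$ and $C(X)=1$, and let agent 1 report a ranking that begins*
$$p,\ (x_i)_{i\in X},\ \beta_1,\dots,\beta_r,\ \alpha .$$
*Then every balanced core allocation $z$ at the resulting profile has $W\subseteq z_1$.*

*Proof.* Individual rationality gives $p\in z_1$. Suppose that $x_i$, with $i\in X$, is the first good in her report that she does not receive. The earlier members of $X$ are selected by Claim 7(a). Form the coalition consisting of agent 1, the agent $x_i$, and the earlier agents $x_{i'}$. Give each selected member the token that it has in $z$. If $i$ is not selected, give $x_i$ one of $e_1,\dots,e_k$ that the earlier members do not use. Agent 1 takes all remaining goods of the coalition. This blocks $z$, a contradiction. So $x_i\in z_1$ for all $i\in X$.

The selected inputs are now exactly those in $X$, and all other rings are executed. For $i\in X$, the agent $y_i^1$ does not receive $x_i$, so $(i,1)$ is a swap by Claim 7(b). Then $y_i^2$ does not receive $y_i^1$, so $(i,2)$ is a swap, and so on.

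Fix $j$ and put $U=H^j\setminus\{v_i^j:i\in X\}$. By the previous paragraph, every member of $U$ receives a good in $U$, except that $o^j$ might receive $\alpha$. By Lemma 4, $o^j$ prefers its good under TTC on $U$ to $\alpha$. Hence Claim 6 applies, and the good $o^j$ goes to a member of $U$. Therefore $z(\beta_j)\in\{f_j,\beta_j\}$ for every $j$.

Consider the coalition consisting of agent 1, the $x_i$ with $i\in X$, and all the $\beta_j$. Let each $x_i$ receive $z(x_i)$, each $\beta_j$ receive $f_j$, and agent 1 take the rest. This blocks $z$ unless $z_1$ contains every $\beta_j$. So it does, and consequently $z(\alpha)\in\{f_0,\alpha\}$. Add $\alpha$ to the coalition and give it $f_0$. The enlarged coalition blocks unless $\alpha\in z_1$. ∎

Now let $\phi$ be any balanced core-selecting rule, and let $z=\phi(\mathcal E)$.

Suppose that $(C,k)$ is a no-instance. By Claim 8, no report of agent 1 gives her a bundle containing $W$. By Claim 9, $z_1=Z$ and $z(\alpha)=p$. So agent 1 cannot gain, and agent 2 already has its favourite good.

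Suppose that $(C,k)$ is a yes-instance. If $z_1=Z$, then the report in Claim 10 is beneficial for agent 1. Otherwise $p\in z_1$ by Claim 9. Let agent 2 report the list consisting of $p$ alone. At the new profile, every balanced core allocation still gives $\alpha$ to agent 1, since otherwise the two agents block by exchanging $p$ and $\alpha$. Individual rationality then forces agent 2 to receive $p$. This misreport is beneficial. ∎

The blocking coalitions in this proof all use balanced trades, and Claim 8 makes no assumption about what agent 1 reports. The theorem therefore also holds when balancedness constrains coalitions, and for rules on any domain that contains the lexicographic preferences.

**Corollary 11.** *Let $\phi$ be balanced and core-selecting. Then BM($\phi$) is NP-hard and W[P]-hard under reductions that make two queries, and under many-one reductions if $\phi$ runs in polynomial time. Assuming the Exponential Time Hypothesis, BM($\phi$) cannot be solved in time $f(\kappa)m^{o(\kappa)}$ for any computable $f$. All of this holds even if only one agent owns more than one good.*

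*Proof.* Ask about $(\mathcal E,1)$ and $(\mathcal E,2)$, and accept if either answer is yes. If $\phi$ runs in polynomial time, output $(\mathcal E,2)$ when $p\in\phi_1(\mathcal E)$, and $(\mathcal E,1)$ otherwise. For the time bound, note that $\kappa=2k+3$, and that under the hypothesis DOMINATING SET has no $f(k)|G|^{o(k)}$ algorithm [3]. ∎

Hard instances can also be generated efficiently, under a standard cryptographic assumption.

**Corollary 12.** *If one-way functions exist, there is a polynomial-time samplable sequence of distributions over economies with the following property. For every polynomial-time balanced core-selecting rule, agent 1 has a beneficial misreport with all but negligible probability, but every probabilistic polynomial-time algorithm finds one with only negligible probability.*

*Proof.* Let $F$ be one-way, and draw $u\in\{0,1\}^k$ uniformly. From the value $F(u)$, build a circuit that tests whether $k$ bits form a preimage. Push the negations to the inputs, regard the $2k$ literals as separate inputs, and require at least one literal of each variable to be true. The satisfying sets of size at most $k$ of this monotone circuit encode the preimages. Apply Theorem 5.

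By Claim 8, a stable allocation with $W\subseteq z_1$ reveals a preimage. So the truthful outcome has $z_1=Z$ with all but negligible probability, and then Claim 10 supplies a beneficial misreport. Running the rule on any beneficial misreport of agent 1 gives a stable allocation with $W\subseteq z_1$, and so inverts $F$. ∎

## 4 Upper Bounds

We now show that the lower bound cannot be raised, and examine the role of each axiom. The rules in this section mark the limits of the theorem and are not proposed for use. We leave open whether some *unbalanced* core-selecting rule has a tractable manipulation problem.

**Theorem 13.** *A parameterized problem $L$ is fpt-equivalent to BM($\phi$) for some polynomial-time balanced core-selecting rule $\phi$ if and only if $L$ is W[P]-hard under fpt-reductions and belongs to para-NP. Moreover, for one such rule BM($\phi$) is NP-complete even when every agent owns at most two goods.*

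The construction lets a report carry a certificate, an idea of Pini et al. [10].

*Proof.* For a polynomial-time rule, BM($\phi$) is in NP. Together with Corollary 11, this proves necessity.

For sufficiency, let $M$ be a machine with binary nondeterministic choices that decides whether $(u,k)\in L$ within $T=f(k)(|u|+1)^c$ steps, where $u$ is a bit string. We may take $f$ to be time-constructible.

The *special market* for $(u,k)$ has agents 1, 2 and 3 with the endowments of Example 3. They are followed by these *idle* agents, in order:

- one agent with $k+1$ goods;
- for each bit $u_t$, one agent with $1+u_t$ goods;
- one agent with two goods;
- $2T$ agents with one good each.

Goods are numbered in the order of their owners. Special markets can be recognised, and $(u,k)$ recovered, in polynomial time.

For $i\neq1$ we fix a ranking $Q_i$. Agents 2 and 3 begin as in Example 3, idle agents rank their own goods first, and all remaining comparisons follow the numbering. Group the last $2T$ goods into consecutive pairs. A ranking of agent 1 then spells $T$ bits through the order of the goods within each pair.

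Call a profile on a special market *exceptional* if $R_{-1}=Q_{-1}$, and $R_1$ begins $\alpha,\beta$ and spells an accepting computation of $M$ on $(u,k)$. At exceptional profiles, let $\phi$ choose $z^\circ$ and leave the idle agents with their endowments. Elsewhere, let $\phi$ be TTC. Idle agents must retain their goods both under TTC and in any blocking coalition, so both conclusions of Example 3 still hold. Thus $\phi$ is balanced and core-selecting, and it runs in polynomial time.

*Reducing $L$ to BM($\phi$).* Take the special market for $(u,k)$, with $R_{-1}=Q_{-1}$ and $R_1$ beginning $\beta,\alpha,b,a$. This profile is not exceptional, and agent 1 receives $\{\beta,b\}$. Her only better pair is $\{\alpha,\beta\}$. She can obtain it exactly when she can make the profile exceptional, that is, when $(u,k)\in L$. Taking $L=\mathrm{SAT}\times\{1\}$ proves the last assertion of the theorem.

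*Reducing BM($\phi$) to $L$.* Let $L_0$ ask whether some $R_i'$ satisfies
$$\mathrm{TTC}_i(R_i',R_{-i})\ P_i\ \phi_i(R).$$
By Observation 1, $L_0$ is in W[P], so it reduces to $L$. There are three cases.

- The market is not special, or $i=1$ and $R_{-1}\ne Q_{-1}$. Then no report of $i$ makes the profile exceptional, and the question is that of $L_0$.
- The market is special and $i\ne1$. Only the report $Q_i$ can make the profile exceptional. By Observation 1, each bundle that $i$ can obtain under TTC is obtained by at least two rankings, so she can obtain it under $\phi$. We test $Q_i$ directly, and pass to $L_0$ if it is not beneficial.
- The market is special, $i=1$ and $R_{-1}=Q_{-1}$. Each bundle obtainable under TTC differs from $\{\alpha,\beta\}$, so the ranking given by Observation 1 obtains it under $\phi$ too. Agent 1 has two goods, so we can decide $L_0$ in polynomial time, and we accept if its answer is yes. Otherwise, she has a beneficial misreport exactly when $\{\alpha,\beta\}\,P_1\,\phi_1(R)$ and $(u,k)\in L$.

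In each case we either know the answer or obtain one equivalent instance of $L$, with parameter bounded in terms of $\kappa$. ∎

**Proposition 14.** *There is a polynomial-time, balanced, Pareto-efficient and individually rational rule $\psi$ for which BM($\psi$) is in P.*

*Proof.* Call a bundle *acceptable* to $i$ if there is a bijection from $\omega_i$ to it that sends each good to one that she ranks at least as high. Allocations acceptable to everyone are balanced and individually rational, and $\omega$ is one of them. Whether a partial assignment of goods extends to such an allocation is a bipartite matching problem.

We choose a *leader* by a modulo game, as in implementation theory [13]. Count the inversions in all reported rankings, relative to the numbering of the goods. The leader is the agent congruent to this count modulo $n$. Among allocations acceptable to everyone, $\psi$ takes those best for the leader, and then optimises for the other agents in numerical order. This takes polynomial time: go down each ranking in turn, and commit a good whenever the commitments can still be extended.

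Efficiency follows from a standard cycle argument (see [1]). Suppose that $z'$ Pareto-dominates the outcome $z$. For each $i$ with $z_i'\ne z_i$, let $g_i\in z_i'\setminus z_i$ be her best good in $z_i'\triangle z_i$. The agent $h$ who holds $g_i$ in $z$ also changes bundle, and she prefers $g_h$ to $g_i$. The map $i\mapsto h$ has a cycle, along which every agent can replace one good by a better one. This Pareto improvement preserves acceptability, contrary to the choice of $z$.

To decide BM($\psi$), use the same greedy method to find agent $i$'s best bundle $B$ among balanced allocations acceptable to all other agents. No report gives her a better bundle. Any report that ranks the goods of $B$ first and makes her the leader gives her $B$.

With $s=|B|$, the rankings that put $B$ first realise $\binom s2+\binom{m-s}2+1$ consecutive inversion counts. For $m\ge4$ we have
$$\binom s2+\binom{m-s}2\ \ge\ m-s\ \ge\ n-1,$$
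so she can make herself the leader. She therefore has a beneficial misreport exactly when $\psi_i(R)\ne B$. For $m\le3$, try all rankings. ∎

**Proposition 15.** *If some polynomial-time map has properties 1 and 2 of Theorem 5 for all core-selecting rules, balanced or not, then P = NP.*

*Proof.* Let $\mathcal E$ be the image of $(C,k)$, and let $z=\mathrm{TTC}(\mathcal E)$. For $i\in\{1,2\}$ and a good $g$, let $B_g$ consist of $g$ and the goods of $z_i$ that $i$ prefers to $g$. Put $K_g=B_g\cap\omega_i$. For each such $i$ and $g$, and each $c\notin\omega_i$, test whether one ranking that begins with the goods of $K_g$, followed by $c$, is beneficial under TTC. This takes polynomial time. On a no-instance every test fails, because TTC is core-selecting. It remains to show that some test succeeds on a yes-instance.

Define a rule that equals TTC except at economies that differ from $\mathcal E$ only in one agent's ranking. There it also runs TTC, but as soon as that agent receives a good $c$ that she does not own, she hands her remaining goods to the owner of $c$. This rule is core-selecting by Lemma 2, so some $i\in\{1,2\}$ has a beneficial misreport under it. The resulting bundle cannot be $\omega_i$, so it has the form $K\cup\{c\}$ with $K\subseteq\omega_i$.

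Let $g$ be her best good in $(K\cup\{c\})\triangle z_i$. Then $K_g\subseteq K$ and $B_g\subseteq K_g\cup\{c\}$, and she prefers every bundle containing $B_g$ to $z_i$.

By Observation 1, TTC gives her $c$ when her ranking begins $K_g,\ K\setminus K_g,\ c$. (The order within $K$ is immaterial, as she keeps these goods at once.) Under the tested ranking, she keeps $K_g$ and then points to $c$ until it is removed. If she did not receive $c$, it would be removed by a sequence of cycles that avoid her remaining goods. The same cycles could be removed just after $K_g$ under the first ranking, a contradiction. So she receives $K_g\cup\{c\}$, and the test succeeds. ∎

## References

[1] H. Aziz, P. Biró, J. Lang, J. Lesca and J. Monnot. Efficient reallocation under additive and responsive preferences. *Theoretical Computer Science* 790, 2019.

[2] J. Bartholdi, C. Tovey and M. Trick. The computational difficulty of manipulating an election. *Social Choice and Welfare* 6, 1989.

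[3] J. Chen, X. Huang, I. Kanj and G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences* 72, 2006.

[4] J. Coreno and D. Feng. Axioms for Top Trading Cycles in multi-object reallocation. arXiv:2404.04822, revised 2026.

[5] J. Flum and M. Grohe. *Parameterized Complexity Theory*. Springer, 2006.

[6] E. Fujita, J. Lesca, A. Sonoda, T. Todo and M. Yokoo. A complexity approach for core-selecting exchange under conditionally lexicographic preferences. *Journal of Artificial Intelligence Research* 63, 2018. Preliminary version in AAAI 2015.

[7] E. Hemaspaandra and L. Hemaspaandra. Dichotomy for voting systems. *Journal of Computer and System Sciences* 73, 2007.

[8] W. Phan and C. Purcell. On the parameterized complexity of manipulating Top Trading Cycles. arXiv:1803.02409, 2018.

[9] W. Phan and C. Purcell. The parameterized complexity of manipulating Top Trading Cycles. *Autonomous Agents and Multi-Agent Systems* 36, 2022.

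[10] M. S. Pini, F. Rossi, K. B. Venable and T. Walsh. Manipulation and gender neutrality in stable marriage procedures. arXiv:0909.4437, 2009.

[11] A. Roth. The economics of matching: stability and incentives. *Mathematics of Operations Research* 7, 1982.

[12] A. Roth and A. Postlewaite. Weak versus strong domination in a market with indivisible goods. *Journal of Mathematical Economics* 4, 1977.

[13] T. Saijo. Strategy space reduction in Maskin's theorem: sufficient conditions for Nash implementation. *Econometrica* 56, 1988.

[14] L. Shapley and H. Scarf. On cores and indivisibility. *Journal of Mathematical Economics* 1, 1974.

[15] T. Sönmez. Strategy-proofness and essentially single-valued cores. *Econometrica* 67, 1999.

[16] T. Todo, H. Sun and M. Yokoo. Strategyproof exchange with multiple private endowments. In *Proceedings of AAAI*, 2014.
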